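# Learning Unions of Boxes with Small Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of equivalence and membership queries needed to learn a union of $k$ boxes in $\{1,\ldots,n\}^d$ depends on the number $m$ of boxes allowed in a hypothesis. The dimension is fixed, $k$ is large, $n\ge k$, learners are deterministic, and computation time is not counted.

In the plane with $m=k$, the complexity is $\Theta(k^2+k\log n)$. For $d\ge3$ it is $\Theta(k^d+k\log n)$ whenever $k\le m\le(1+\frac1{10d})k$. A larger constant factor brings the exponent of $k$ arbitrarily close to one. For each fixed $0<\delta\le1$, hypotheses with $O(\delta^{-(d+1)}k)$ boxes permit learning with $O(k^{1+\delta}\log n)$ equivalence queries alone. The exponential dependence on $d$ is necessary: for $d\ge3$, a learner that asks fewer than $k^{1+\delta}$ queries needs $\Omega(\delta^{-e(d)}k)$ boxes, where $e(d)=\max\{1,\lfloor(d-3)/2\rfloor\}$.

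## 1 Introduction

Unions of boxes are the geometric counterpart of DNF formulas. A learner for this class should ask few queries, and its hypotheses should be about as short as the target. This paper concerns the conflict between these two requirements.

Chen and Homer [CH] learned unions of $k$ rectangles in the plane with $O(k^3\log n)$ queries and hypotheses of $8k^2-2$ rectangles. They noted a lower bound of $\Omega(k\log n)$. They asked whether their query bound is optimal, and whether one can learn efficiently with hypotheses of $k$ rectangles, that is, *properly*.

The two requirements have since been met separately. Maass and Warmuth [MW] achieved $O(k\log n)$ equivalence queries in fixed dimension, but their hypotheses are threshold functions of very many boxes. Bshouty, Goldberg, Goldman and Mathias [BGGM] used hypotheses of $O(k\log k)$ boxes and polynomially many queries. Bshouty and Burroughs [BB] showed that polynomial time learning with small hypotheses is equivalent to approximating a smallest representation of a given concept. With the algorithm of Kumar and Ramesh [KR], this gives $O(k\sqrt{\log k})$ rectangles in the plane. If time is ignored, one can learn properly by querying the whole grid spanned by the faces of the target, at a cost of $O(k^d+k\log n)$ queries.

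Hellerstein and Raghavan [HR] proved that DNF formulas cannot be learned properly with polynomially many queries. There the dimension grows. In fixed dimension we know of no earlier lower bound beyond $\Omega(k\log n)$ for learners that have both kinds of queries.

We prove that querying the whole grid is optimal for proper learning. Section 3 treats the plane, and thereby determines the query complexity of the proper learning problem of [CH]. Section 4 shows that for $d\ge3$ the bound $\Omega(k^d)$ holds even with $k/(10d)$ additional boxes.

We then ask how many boxes are needed to reduce the number of queries to $kW$. Put $\lambda=\log k/\log W$. Sections 5 and 6 show that the answer lies between
$$\Omega\big(k\lambda^{e(d)}\big)\quad\text{and}\quad O\big(k\lambda^{d+1}\big),$$
provided that $d\ge3$, $k\le n\le k^{O(1)}$ and $(\log k)^{2d+3}\le W\le k$. The upper bound also holds in the plane. In particular, for each fixed $\delta>0$, the class of [CH] can be learned with $O(k)$ rectangles and $O(k^{1+\delta}\log n)$ equivalence queries. Our algorithms are not claimed to run in polynomial time.

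## 2 Preliminaries

We use Angluin's model [A] and the notation of [CH]. Let $[i,j]=\{i,\ldots,j\}$. A box is a product of $d$ such intervals, and U-$k$-$BOX_n^d$ is the class of unions of at most $k$ boxes in $[1,n]^d$. A membership query asks whether a point belongs to the target. An equivalence query proposes a hypothesis and, if it is wrong, receives a point that it misclassifies.

For $m\ge k$, let $LC_n^d(k,m)$ be the least worst-case number of queries with which a deterministic learner uniquely identifies a target in U-$k$-$BOX_n^d$ using hypotheses in U-$m$-$BOX_n^d$. Throughout, $d\ge2$ is fixed, $k$ is sufficiently large, and $n\ge k$. Implicit constants depend only on $d$. Logarithms are binary. Constructions with nonpositive coordinates are to be translated into the domain.

Our lower bounds use the certificate method of [HPRW] and [H] in the following form.

**Proposition 2.1** *Suppose that $P\subseteq[1,n]^d$ is not in U-$m$-$BOX_n^d$, but on every set of at most $q$ points it agrees with some member of U-$k$-$BOX_n^d$. Then $LC_n^d(k,m)\ge q$.*

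**Proof.** Answer as though $P$ were the target. Every hypothesis differs from $P$, so each query reveals the label of one point. After fewer than $q$ queries some target $C$ is consistent with the answers. Add a point of $C\triangle P$ to the revealed points. A target agreeing with $P$ on this larger set is also consistent, and it differs from $C$. □

The next bounds are known. The grid algorithm follows [BGGM], [BK] and [BB].

**Proposition 2.2** *For every $m\ge k$, we have $k\lfloor\log\lfloor n/k\rfloor\rfloor\le LC_n^d(k,m)=O(k^d+k\log n)$.*

**Proof.** Maintain sets $A_1,\ldots,A_d$, initially $\{1\}$, and query all points of $A_1\times\cdots\times A_d$. Let $r(x)$ be obtained by rounding each $x_h$ down to $A_h$. If $C$ is the target, propose $\{x:r(x)\in C\}$. This set is known to the learner and is a union of at most $k$ boxes.

A counterexample $x$ has a different label from $r(x)$. Change one coordinate at a time and then use binary search. This finds two adjacent points with different labels, whose $h$th coordinates are $v-1$ and $v$, where $r(x)_h<v\le x_h$. Add $v$ to $A_h$. The value is new and marks a face of a target box, so each $A_h$ receives at most $2k$ values. The upper bound follows.

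For the lower bound, take $k$ disjoint segments of length $\lfloor n/k\rfloor$. Let the target consist of an initial part of each, with $2^{\lfloor\log\lfloor n/k\rfloor\rfloor}$ candidate lengths per segment. Any query can be answered by keeping the upper or lower half of the candidates of one segment. □

Consequently a lower bound of $\Omega(k^d)$ implies that $LC_n^d(k,m)=\Theta(k^d+k\log n)$.

## 3 Learning Unions of k Rectangles with k Rectangles

We construct a set that becomes cheaper to cover when any one of quadratically many points is deleted. It consists of two crossing combs. An economical cover must omit one tooth of each comb, and it then misses the point where these teeth cross.

**Theorem 3.1** *For $0\le s\le k/100$, we have $LC_n^2(k,k+s)=\Omega(k^2/(s+1))$. In particular, $LC_n^2(k,k)=\Theta(k^2+k\log n)$.*

**Proof.** Let $L\ge3$. For $j\in[1,L]$ put
$$b_j=(2j-1,\,2L+j),\qquad w_j=(2j,\,4L+2-j),$$
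and let $z=(0,3L+1)$. The comb $K$ is the union of $\{z\}$, the *teeth* $\{2j\}\times[1,4L+2-j]$, and the following $4L+1$ *fixed rectangles*, each with a *witness*.

1. For each $j$, the two parts of $\{2j-1\}\times[0,5L]$ that remain when $b_j$ is removed. Their witnesses are $(2j-1,0)$ and $(2j-1,5L)$.
2. For each $j$, the two parts of $[-j,5L+j]\times\{2L+j\}$ that remain when $b_j$ is removed. Their witnesses are $(-j,2L+j)$ and $(5L+j,2L+j)$.
3. The rectangle $[-1,0]\times[3L+2,4L+2]$, with witness $(-1,4L+2)$.

A prime denotes exchange of the two coordinates. Let $P_0=K\cup K'$ and $a=10L+2$. The points $(2i,2j)$ with $i,j\in[1,L]$ are *central*. The witnesses of both combs, the central points, and the points $w_j,w_j',z,z'$ are *marked*.

Every point of $K$ has $x\le2L$ or $2L<y\le3L$. Hence no $b_j$ lies in $P_0$, and no point of $P_0$ has both coordinates greater than $3L$.

**Lemma 3.2** *Deleting any central point from $P_0$ leaves a union of $a$ rectangles.*

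**Proof.** Let the point be $(2i,2j)$. The rectangle $Z_i=[0,2i]\times[3L+1,4L+2-i]$ lies in $K$ and contains $z$. Take $Z_i$, the fixed rectangles of $K$, and all its teeth except the $i$th. Do the same in $K'$ with $j$.

The omitted tooth of $K$ is covered above row $3L$ by $Z_i$, and in rows $2L+1,\ldots,3L$ by rectangles of type 2. In the lower odd rows it is covered by the type 1 rectangles of $K'$. In the lower even rows, except row $2j$, it is covered by teeth of $K'$. The other omitted tooth is symmetric. □

**Lemma 3.3** *$P_0$ is not a union of $a$ rectangles.*

**Proof.** We first check that a rectangle $R\subseteq P_0$ containing a witness contains no other marked point.

A witness of type 1 has both horizontal neighbors outside $P_0$. Thus $R$ stays in its column, on one side of $b_j$.

For a witness of type 2, its column confines $R$ to rows $2L+1,\ldots,3L$. The only marked points there are the type 2 witnesses of $K$. Two of these on the same side cannot both lie in $R$, since the shorter row does not reach the end of the longer. Two on opposite sides would force $R$ to contain some $b_j$.

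The witness of type 3 confines $R$ to $[-1,1]\times[3L+2,4L+2]$, which has no other marked point.

Next, no rectangle in $P_0$ contains $w_i$ and $w_j$ with $i<j$, since $(2j,4L+2-i)\notin P_0$. Nor does one meet both $\{z,w_1,\ldots,w_L\}$ and $\{z',w_1',\ldots,w_L'\}$, since it would contain a point with both coordinates greater than $3L$.

A representation with $a$ rectangles therefore has exactly one rectangle for each witness, each $w_i$ and each $w_j'$. The point $z$ lies in the rectangle of some $w_i$, and $z'$ in that of some $w_j'$.

A rectangle containing $w_h$ and a central point spans the rows of all the points $b_1,\ldots,b_L$. It therefore avoids the columns $1,3,\ldots,2L-1$. So its central points lie in column $2h$, and it does not contain $z$. The symmetric statement holds for $w_h'$. It follows that $(2i,2j)$ is uncovered. □

Now put $t=2(s+1)$, and take the largest $L$ with $t(10L+3)\le k$. Then $L\ge3$ and $L=\Omega(k/(s+1))$. Let $P$ consist of $t$ separated copies of $P_0$ and $k-ta-(s+1)$ isolated points. The copies occupy at most $t(7L+2)\le k$ columns. There are fewer than $11t\le k/3$ isolated points, which fit in a separate row.

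By Lemma 3.3, $P$ needs at least $k+s+1$ rectangles. A set of $(s+1)L^2$ points contains all central points of at most $s+1$ copies. Represent those copies exactly, with $a+1$ rectangles each. In every other copy, delete a central point outside the given set and use Lemma 3.2. Together with the isolated points this takes at most $k$ rectangles. Proposition 2.1 gives the bound $(s+1)L^2$. □

## 4 Learning U-k-$BOX_n^d$ with Slightly Larger Hypotheses

Most rectangles in Section 3 serve only to constrain the others. With one more dimension, many copies of a construction can share these auxiliary boxes. We first isolate this idea.

A *trap with parameters $(g,a,b,c)$* is a pair of disjoint sets $X,G$ of integer points, contained in a cube of side at most $k$, with the following properties.

1. $G$ is a union of at most $g$ boxes.
2. For every finite set $S$, some family of at most $a+|S|/b$ boxes covers $S\cap X$ and avoids $S-(X\cup G)$.
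3. Covering $X$ by boxes contained in $X\cup G$ requires at least $c$ boxes.

**Lemma 4.1** *Suppose that a trap with parameters $(g,a,b,c)$ exists in some dimension less than $d$. If $T$ and $q$ are positive integers with $2T\le n$ and $g+Ta+q/b\le k\le m<Tc$, then $LC_n^d(k,m)\ge q$.*

**Proof.** Set unused coordinates to 1, and let
$$P=\big(G\times[1,2T]\big)\cup\big(X\times\{1,3,\ldots,2T-1\}\big).$$
A box in $P$ that contains a copy of a point of $X$ is confined to one layer. Hence $P$ needs at least $Tc$ boxes.

Given $q$ points, use $g$ boxes for $G\times[1,2T]$. In each odd layer, apply property 2 to the given points of that layer. The resulting union agrees with $P$ on all $q$ points and has at most $g+Ta+q/b$ boxes. Apply Proposition 2.1. □

We now want a trap in which a constant number of boxes cover everything except one freely chosen point. For each coordinate we use a closed chain of five sliding boxes that must leave a gap. The phenomenon resembles the failure of Helly-type theorems for piercing boxes [DG].

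**Theorem 4.2** *If $d\ge3$ and $k\le m\le(1+\frac1{10d})k$, then $LC_n^d(k,m)=\Theta(k^d+k\log n)$.*

**Proof.** We begin in the plane. Let $L\ge4$. For $i\in[2,L-1]$ define rectangles $R_i^r$, *anchors* $u^r$, *links* $p_i^r$ and points $o_i^r$ as follows.

| $r$ | $R_i^r$ | $u^r$ | $p_i^r$ | $o_i^r$ |
|---|---|---|---|---|
| 1 | $[1-L,\,i-1]\times[1,\,5L-i]$ | $(1,\,3L+1)$ | $(1-i,\,5L-i+1)$ | $(i-1,\,5L-i+1)$ |
| 2 | $[i+1-2L,\,0]\times[5L-i+1,\,10L]$ | $(0,\,10L)$ | $(i-2L,\,8L+i)$ | $(i-2L,\,5L-i+1)$ |
| 3 | $[1-2L,\,2L-i]\times[6L+1,\,8L+i]$ | $(1,\,7L+1)$ | $(2L-i+1,\,6L+i)$ | $(2L-i+1,\,8L+i)$ |
| 4 | $[L+1,\,3L-i]\times[1-4L,\,6L+i]$ | $(L+1,\,5L+1)$ | $(3L-i+1,\,1-i-3L)$ | $(3L-i+1,\,6L+i)$ |
| 5 | $[i+1,\,3L]\times[1-i-3L,\,L]$ | $(L,\,1-3L)$ | none | $(i,\,1-i-3L)$ |

Let $Y_0$ be the union of all the $R_i^r$. We have $u^r\in R_i^r$ for every $i$. The link $p_j^r$ lies in $R_i^r$ if $j>i$, and in $R_i^{r+1}$ if $j\le i$. So, for each $i$, the five rectangles $R_i^r$ cover all anchors, all links, and all of $[1,L]^2$ except column $i$.

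The point $o_i^r$ is outside $Y_0$. Membership in $R_j^r$ would require both $j\ge i$ and $j<i$, and the coordinate ranges exclude the other four families.

Call a number *far* if it is outside $[1-2L,3L]$. No point of $Y_0$ has a far first coordinate. All anchors, links and points $o_i^r$ have a far second coordinate. Call a rectangle *admissible* if each of its points with a far second coordinate lies in $Y_0$.

**Lemma 4.3** *An admissible rectangle contains at most one anchor. If five admissible rectangles cover all anchors and links, then all five miss some common column of $[1,L]^2$.*

**Proof.** Let $R^r$ be admissible and contain $u^r$. The points in the next table lie outside $Y_0$, have far second coordinates, and share a row or column with $u^r$. They confine $R^r$ as shown.

| $r$ | Excluded points | Region containing $R^r$ |
|---|---|---|
| 1 | $(-L,3L+1),\ (L-1,3L+1),\ (1,5L)$ | $-L<x<L-1,\ y<5L$ |
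| 2 | $(1,10L)$ | $x\le0$ |
| 3 | $(1,6L),\ (1,9L)$ | $6L<y<9L$ |
| 4 | $(L,5L+1)$ | $x>L$ |
| 5 | $(L,3L+1)$ | $y\le3L$ |

Each region contains only one anchor. A link $p_j^r$ can lie only in $R^r$ or $R^{r+1}$. Only $R^1$ and $R^5$ can meet $[1,L]^2$.

Suppose that $R^1,\ldots,R^5$ cover the links. Let $i-1$ be the rightmost column of $R^1$, so that $i\in[2,L-1]$. Since $R^1$ avoids $o_i^1$, it misses $p_i^1$. Hence $p_i^1\in R^2$.

For $r=2,3,4$, a rectangle containing $p_i^{r-1}$ and $p_i^r$ contains $o_i^r$. We obtain in turn $p_i^2\in R^3$, $p_i^3\in R^4$ and $p_i^4\in R^5$. Since $R^5$ avoids $o_i^5$, it misses column $i$. So does $R^1$. □

Put $D=d-1\ge2$, and read coordinate indices modulo $D$. The *$h$th lift* of a planar set $A$ is
$$\{x\in\mathbb Z^D:(x_h,x_{h+1})\in A,\text{ and all other coordinates lie in }[1,L]\}.$$
Let $Y$ be the union of the $D$ lifts of $Y_0$. Let $X$ consist of $[1,L]^D$ and all lifts of the anchors and links. Put $G=Y-X$ and $a=5D$. We verify that this is a trap with parameters $(O(L),\,a,\,(L-2)^D,\,a+1)$, provided $14L\le k$. Note that in the $h$th lift of $Y_0$ only coordinate $h+1$ can be far.

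For property 1, remove the anchors, the links and $[1,L]^2$ from $Y_0$. What remains occupies at most $5L$ columns, each consisting of a bounded number of segments. The union of its lifts is $G$.

For property 2, choose $(i_1,\ldots,i_D)\in[2,L-1]^D$, and take the $h$th lifts of $R^1_{i_h},\ldots,R^5_{i_h}$ for all $h$. These $a$ boxes lie in $Y$ and cover all of $X$ except the chosen point. If $|S|<(L-2)^D$, choose the point outside $S$. Otherwise add it as one more box.

For property 3, suppose that at most $a$ boxes in $Y$ cover $X$. No point of $Y$ has two far coordinates, so each box takes far values in at most one coordinate. If this coordinate is $h+1$, its projection to $(x_h,x_{h+1})$ is admissible. By Lemma 4.3, each $h$ needs five such boxes, and hence has exactly five. Their projections cover all anchors and links. So there is a value $i_h\in[1,L]$ such that they contain no point of $[1,L]^D$ with $x_h=i_h$. Then $(i_1,\ldots,i_D)$ is uncovered, a contradiction.

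Finally choose $L=\Theta(k)$ small enough that $14L\le k$ and $g\le k/(8a)$. Put
$$T=\left\lfloor\frac ka\Big(1-\frac1{4a}\Big)\right\rfloor,\qquad q=\left\lfloor\frac{k(L-2)^D}{8a}\right\rfloor.$$
Then $g+Ta+q/(L-2)^D\le k$. For large $k$ we also have $T(a+1)>(1+\frac1{2a})k\ge m$. Lemma 4.1 gives the lower bound $q=\Omega(k^d)$, and Proposition 2.2 completes the proof. □

## 5 An Algorithm for Learning U-k-$BOX_n^d$

With more boxes one can avoid the grid. The learner combines a few of the targets that are still possible, so that the gaps left by one are covered by another. It first cuts their boxes into pieces and discards the pieces that few possible targets contain. Sampling the possible targets is an idea of [BCGKT], and the pieces are those of multiway range searching [BM].

In this section and the next, $W$ is an integer with $(\log k)^{2d+1}\le W\le k$, and $\lambda=\log k/\log W$.

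**Theorem 5.1** *U-$k$-$BOX_n^d$ can be learned with $O(kW\log n)$ equivalence queries and no membership queries, using hypotheses of $O(k\lambda^{d+1})$ boxes.*

**Proof.** Set
$$N=2k^2+1,\quad B=\lfloor W^{1/(4d+2)}\rfloor,\quad L=\lceil\log_BN\rceil,\quad\varepsilon=\frac1{3B(LB^2)^d}.$$
For large $k$ we have $B\ge2$, $L=O(\lambda)$ and $d/k\le1/(3B)$. Both $B^{2d+1}$ and $3L^d$ are at most $\sqrt W$, so $1/\varepsilon\le W$.

At each stage let $V$ be the set of targets consistent with the previous answers. Fix a representation of each by at most $k$ boxes. Let $C$ be uniform in $V$, and put $p(x)=\Pr[x\in C]$. The stage consists of three tasks.

**Task 1: Coarsening the Domain.** In each coordinate, give the gap between $v$ and $v+1$ a weight, namely the expected number of boxes of $C$ that end at $v$ or begin at $v+1$. The total weight is at most $2k$. Scan the gaps, cutting at a gap whenever it raises the weight accumulated since the last cut above $1/k$. This gives at most $N$ *slabs*, each with interior weight at most $1/k$. A *cell* is a product of slabs. Shrink every box to the union of the cells it contains.

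**Task 2: Cutting the Boxes.** In each coordinate, build an ordered tree of height $L$ and degree at most $B$ whose leaves are the slabs. A *run* is a union of consecutive children of one node. Every interval of slabs is a union of at most $2L$ runs, and every slab lies in at most $LB^2$ runs.

A *piece* is a product of runs. Write every shrunken box as a union of at most $(2L)^d$ pieces. Call a piece *safe* if it is contained in $C$ with probability greater than $\varepsilon$.

**Task 3: Asking an Equivalence Query.** Find $dL+1$ members of $V$, with repetitions allowed, whose safe pieces together cover every $x$ with $p(x)\ge1-\varepsilon$. Propose the union of these safe pieces.

**Lemma 5.2** *The members required in Task 3 exist.*

**Proof.** Let $p(x)\ge1-\varepsilon$. If the cell of $x$ is not covered by a safe piece of $C$, then one of three events occurs.

- $x\notin C$. This has probability at most $\varepsilon$.
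- A box of $C$ has a face inside one of the $d$ slabs of $x$. This has probability at most $d/k$.
- $C$ contains an unsafe piece through $x$. At most $(LB^2)^d$ pieces contain $x$, so this has probability at most $1/(3B)$.

The total is at most $1/B$. There are at most $N^d\le B^{dL}$ cells. Thus $dL+1$ independent choices of $C$ miss some required cell with probability at most $1/B<1$. □

The hypothesis has at most $(dL+1)(2L)^dk=O(k\lambda^{d+1})$ boxes. A negative counterexample lies in a safe piece, so $p(x)>\varepsilon$. A positive counterexample has $p(x)<1-\varepsilon$. Either one removes more than an $\varepsilon$ fraction of $V$. Initially $\log|V|=O(k\log n)$, so there are $O(kW\log n)$ stages. □

## 6 A Lower Bound on the Number of Boxes

A power of $\lambda$ that grows linearly with $d$ is necessary, even with membership queries. We construct two traps. The first adapts the rectangles and the covering lemma that Pach and Tardos [PT] used for $\varepsilon$-nets. The second uses a configuration from lower bounds for range reporting [AAL], together with Faure's point sets [F].

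**Theorem 6.1** *Let $d\ge3$. If $LC_n^d(k,m)<kW$, then $m=\Omega(k\lambda^{e(d)})$, where $e(d)=\max\{1,\lfloor(d-3)/2\rfloor\}$.*

**Proof.** Since $m\ge k$, we may assume that $\lambda$ exceeds a large constant. Call a trap *suitable* if $g\le k/3$, $1\le a\le k/3$ and $b\ge3W$. Given a suitable trap of dimension less than $d$, apply Lemma 4.1 with $T=\lfloor k/(3a)\rfloor$ and $q=kW$. It gives
$$m\ge Tc\ge\frac k6\cdot\frac ca.\tag{1}$$

**Lemma 6.2** *There is a suitable trap in the plane with $c/a=\Omega(\lambda)$.*

**Proof.** Take the largest $L$ with $9^L\le k/3$. For a binary string $v$ of length $j\le L$, let $I(v)$ be the set of integers whose $L$-digit ternary expansion begins with $2v_1,\ldots,2v_j$. We call it an interval of level $j$. Two such intervals are either nested or separated by at least one integer.

For $j\in[1,L]$ and $\omega\in\{0,1\}^L$ define
$$R(j,\omega)=I(\omega_1\cdots\omega_j)\times I(\omega_L\cdots\omega_j).$$
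Let $Y$ be the union of these $L2^L$ rectangles. Identify a pair $x,y\in\{0,1\}^L$ with the single point of $I(x_1\cdots x_L)\times I(y_L\cdots y_1)$. The rectangles containing it are exactly
$$R(j,\,x_1\cdots x_{j-1}y_j\cdots y_L)\quad\text{for those }j\text{ with }x_j=y_j.\tag{2}$$
Let $X$ consist of the pairs that agree in at least $L/2$ positions, and let $G=Y-X$. Property 1 holds with $g=9^L$.

For property 2, select each rectangle independently with probability $\rho=2\ln(3W)/L=O(1/\lambda)$. A point of $X$ is missed with probability at most $\exp(-\rho L/2)=1/(3W)$. Add the missed points of $S\cap X$ as singletons. Taking expectations gives $a=\rho L2^L$ and $b=3W$.

For property 3, we first show that every rectangle $J\times J'\subseteq Y$ lies in one $R(j,\omega)$. Let $h\ge0$ be the greatest level of an interval containing $J$. Some column in $J$ belongs to no interval of higher level. Every $R(j,\omega)$ meeting this column has $j\le h$, so its horizontal range contains $J$. The vertical ranges of these rectangles cover $J'$. Since they are nested or separated, one of them contains $J'$.

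It remains to show that a family $\mathcal F$ of at most $L2^L/4$ rectangles $R(j,\omega)$ cannot cover $X$. Start from a string $y$ and process $j=1,\ldots,L$ in order. If the current string is $\omega$, let $\bar\omega$ be $\omega$ with bit $j$ flipped. Move to $\bar\omega$ exactly when $R(j,\omega)$ or $R(j,\bar\omega)$ belongs to $\mathcal F$. Call the final string $x$. By (2), $\mathcal F$ does not cover $(x,y)$.

Each step permutes $\{0,1\}^L$. So the total number of flips, over all starting strings, is at most $2|\mathcal F|\le L2^L/2$. Some $y$ undergoes at most $L/2$ flips, and then $(x,y)\in X$. We may take $c=L2^L/4$, which gives $c/a=1/(4\rho)=\Omega(\lambda)$. □

**Lemma 6.3** *For $2\le r\le d$ there is a suitable trap in dimension $2r$ with $c/a=\Omega(\lambda^{r-1})$.*

**Proof.** Choose a prime $B$ with $W^2\le B\le2W^2$, and the largest $L$ with $B^{2rL}\le k/3$. Then $L=\Omega(\lambda)$. Let $M=B^L-1$. An *elementary box* in $[0,M]^r$ prescribes the first $j_h$ base-$B$ digits of each coordinate $h$, where $j_1+\cdots+j_r=L$. The number of shapes $(j_1,\ldots,j_r)$ is
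$$\tau=\binom{L+r-1}{r-1}=\Omega(\lambda^{r-1}),$$
and $\tau\le(\log k)^d\le W/3$. There are $\tau B^L$ elementary boxes, and each point lies in $\tau$ of them.

Encode $E=\prod_h[l_h,u_h]$ as the point $(l_1,u_1,\ldots,l_r,u_r)$. Let $X$ be the set of codes of elementary boxes. For $\omega\in[0,M]^r$, the box
$$R_\omega=\prod_{h=1}^r\big([0,\omega_h]\times[\omega_h,M]\big)$$
contains the code of $E$ exactly when $\omega\in E$.

The *blocker* of two distinct elementary boxes $E,E'$ is the point with coordinates $\max(l_h,l'_h)$ and $\min(u_h,u'_h)$. It lies in $R_\omega$ exactly when $\omega\in E\cap E'$. For uniform $\omega$ this has probability at most $B^{-L-1}$. For a point of $X$ the probability is $B^{-L}$, so no blocker lies in $X$.

Let $G$ consist of the points of $[0,M]^{2r}$ that are neither blockers nor in $X$. Property 1 holds with $g=B^{2rL}$. A box containing two points of $X$ contains their blocker, so property 3 holds with $c=\tau B^L$.

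For property 2, choose independent uniform digits $\sigma_{h,j}$. For each polynomial $f$ of degree less than $L$ over $\mathbb F_B$, define a point $\omega(f)$. The $j$th digit of its $h$th coordinate is $\sigma_{h,j}$ plus the coefficient of $t^{j-1}$ in $f(t+h)$, modulo $B$. Each $\omega(f)$ is uniformly distributed.

The condition $\omega(f)\in E$ prescribes $f$ modulo $(t-h)^{j_h}$ for each $h$. By the Chinese remainder theorem, exactly one $f$ satisfies it. Hence the $B^L$ boxes $R_{\omega(f)}$ cover $X$.

The expected number of these boxes containing a blocker from $S$ is at most $|S|/B$. Replace each such box by its $\tau$ points of $X$. This proves property 2 with $a=B^L$ and $b=B/\tau\ge3W$. Finally, $c/a=\tau$. □

Substitute Lemma 6.2 into (1) when $3\le d\le6$. For $d\ge7$, use Lemma 6.3 with $r=\lfloor(d-1)/2\rfloor$. This proves Theorem 6.1. □

**Corollary 6.4** *Let $d\ge3$, $k\le n\le k^{O(1)}$ and $(\log k)^{2d+3}\le W\le k$. The least $m$ with $LC_n^d(k,m)<kW$ is $\Omega(k\lambda^{e(d)})$ and $O(k\lambda^{d+1})$.*

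**Proof.** Use Theorem 6.1, and use Theorem 5.1 with $\lceil W/\log^2k\rceil$ in place of $W$. □

## 7 Concluding Remarks

In every fixed dimension $d\ge2$, proper learning of unions of $k$ boxes takes $\Theta(k^d+k\log n)$ queries, whereas $O(k\log n)$ suffice with unrestricted hypotheses. For $d\ge3$ and $n$ polynomial in $k$, no constant enlargement of the hypotheses removes the polynomial loss, although a large one makes its exponent small.

Three questions remain open. First, the exponents $e(d)$ and $d+1$ in Corollary 6.4 agree only up to a constant factor, and we have not determined the true one. Second, our lower bounds for large hypotheses use a third dimension. We do not know whether $(1+\epsilon)k$ rectangles permit $k^{1+o(1)}\log n$ queries in the plane. Third, we do not know the largest factor $m/k$ for which $\Omega(k^d)$ queries remain necessary when $d\ge3$.
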